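\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
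\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Annealing prepares the SYK Gibbs state]{Annealing prepares the Gibbs state of the SYK model at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Gibbs state of the Sachdev--Ye--Kitaev model of any even order $q\ge4$ can be prepared in quantum polynomial time at every fixed temperature, with an error in trace norm that vanishes as a power of the system size. The same holds for the thermofield double state. The algorithm is simulated annealing, and the proof uses no spectral gap. Instead, we show that the energy is asymptotically uncorrelated with every observable that almost commutes with all the fermions. Such observables do not affect the loop equations for the self-overlap in imaginary time, and these equations have only one relevant solution, which is nondegenerate.
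\end{abstract}

\maketitle

\section{Introduction}

In \cite{chen}, the free energy of a classical vector spin glass is split into two parts. One part is glassy and is governed by the overlap of two replicas. The other is governed by the self-overlap and behaves like a Curie--Weiss model. In the Sachdev--Ye--Kitaev (SYK) model of interacting fermions \cite{sy,kitaev,ms}, the first part is missing: the quenched and annealed free energies agree at every temperature \cite{ackk}. On this basis, it was proposed in \cite{ackk} that low-temperature states of the model should be easy to prepare on a quantum computer.

We prove this for the whole Gibbs state, in trace norm (Theorem~\ref{t.gibbs}), and for its canonical purification (Theorem~\ref{t.tfd}). The proof has two halves. One shows that the self-overlap is the only possible obstruction to annealing. The other shows that this obstruction is absent.

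\subsection*{Setting and main results}

Fix an even integer $q\ge4$ and set $d=q-1$. For even $N\ge q$, let $\psi_1,\dots,\psi_N$ be anticommuting Hermitian unitaries on $N/2$ qubits, given by the Jordan--Wigner strings. For $I\subseteq\{1,\dots,N\}$, let $\psi_I$ be the product of $(\psi_i)_{i\in I}$ in increasing order. The SYK Hamiltonian is
\[
H=\varsigma\sum_{|I|=q}g_IA_I,\qquad A_I=\ii^{q/2}\psi_I,\qquad \varsigma^2=\frac{d!}{N^d},
\]
where $g=(g_I)$ is a standard Gaussian vector. We write $Z=\tr e^{-\beta H}$ and $\rho=\rho_\beta=e^{-\beta H}/Z$. For a density matrix $\varphi$, we write $\varphi(X)=\tr(\varphi X)$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We also set
\[
\|X\|_\rho=\|X\rho^{1/2}\|_2,\qquad (X,Y)_\rho=\tr(\rho^{1/2}X^*\rho^{1/2}Y),\qquad |X|_\rho^2=(X,X)_\rho .
\]
If $X$ is Hermitian, then $|X|_\rho\le\|X\|_\rho$.

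We use the Gibbs sampler of \cite{ckg}, with jumps $J_j=\psi_j$ for $1\le j\le N$ and $J_0=H/(\varsigma\sum_I|g_I|)$. Denoting the spectral projections of $H$ by $\Pi_E$, let
\[
\widehat J_j(\omega)=(2\pi)^{-1/4}\sum_{E,E'}e^{-(\omega-\beta(E'-E))^2/4}\,\Pi_{E'}J_j\Pi_E
\]
and
\[
\cL_\beta(\varphi)=-\ii[B,\varphi]+\sum_{j=0}^N\int_\R e^{-(\omega+\frac12)_+}\Big(\widehat J_j(\omega)\varphi\widehat J_j(\omega)^*-\tfrac12\big\{\widehat J_j(\omega)^*\widehat J_j(\omega),\varphi\big\}\Big)\dd\omega .
\]
We need two facts from \cite{ckg}, where the Hermitian operator $B$ is given explicitly.
\begin{itemize}
\item The Heisenberg generator $\cL_\beta^*$ is self-adjoint for $(\cdot,\cdot)_\rho$. Hence $\cL_\beta(\rho)=0$, and
\[
\cH_\beta(X)=\rho^{1/4}\cL_\beta^*(\rho^{-1/4}X\rho^{-1/4})\rho^{1/4}
\]
is a nonpositive self-adjoint operator on the Hilbert--Schmidt space, which we identify with $N$ qubits. It annihilates the \emph{thermofield double state} $\Omega_\beta=\rho_\beta^{1/2}$.
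\item The channel $e^{t\cL_\beta}$ can be simulated, and $\cH_\beta$ can be block-encoded, efficiently. Consequently, if $\beta$ is bounded and $\max_I|g_I|\le N$, then $e^{t\cL_\beta}$ and $e^{\pm\ii t\cH_\beta}$ can be implemented to accuracy $\eps$ with a number of gates polynomial in $N$, $t$ and $1/\eps$.
\end{itemize}
Given $T>0$, we run the sampler for a uniformly random time, which gives the channel
\[
\cE_\beta=\frac1T\int_0^Te^{t\cL_\beta}\dd t .
\]
The annealing schedule for a target $\beta$ is $\beta_k=k\beta/n$, $0\le k\le n$, with $n=N^{2q}$.

\begin{theorem}[Gibbs state]\label{t.gibbs}
For every even $q\ge4$ and every $\beta>0$, there are $a,C<\infty$ such that, with $T=N^a$,
\[
\E\big\|\cE_{\beta_n}\circ\cdots\circ\cE_{\beta_1}(\rho_0)-\rho_\beta\big\|_1\le CN^{-(q-3)/2}(\log N)^3 .
\]
\end{theorem}

\begin{theorem}[Thermofield double]\label{t.tfd}
For every even $q\ge4$ and every $\beta>0$, there are $a,C<\infty$ and $c>0$ such that the following holds with $T=N^a$. If $t_1,\dots,t_n$ are independent centered Gaussian variables of variance $2T^2$, independent of $g$, then
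\[
\E\big\|e^{\ii t_n\cH_{\beta_n}}\cdots e^{\ii t_1\cH_{\beta_1}}\Omega_0-\Omega_\beta\big\|_2^2\le CN^{-c}.
\]
\end{theorem}

Here $\rho_0$ is maximally mixed and $\Omega_0$ is a product of Bell pairs. Thus, given the couplings, a quantum computer prepares $\rho_\beta$ and $\Omega_\beta$ in polynomial time, with vanishing error and with probability tending to one over the couplings.

\subsection*{Related works}

Efficient quantum algorithms reaching a constant fraction of the ground state energy were given in \cite{ho} and, by dissipation, in \cite{bcd}. Physical arguments for preparing states close to the thermofield double appear in \cite{mq}. Rapid mixing of Gibbs samplers is known for lattice systems at high temperature \cite{rfa}. To our knowledge, no polynomial-time preparation of the SYK Gibbs state in trace norm was known at low temperature.

The limit of the free energy was found at high temperature in \cite{gpsz}, and at every temperature in \cite{he}, where it is expressed through the unique positive solution of the Schwinger--Dyson equation. Classical algorithms for mean-field models, including this one, are studied in \cite{sz}. We need a quantitative form of the convergence to the Schwinger--Dyson solution, and also the invertibility of one minus the ladder kernel of \cite{kitaev,ms}. We prove both from scratch. The passage from loop equations to moment bounds follows a pattern familiar from random matrices \cite{guionnet}.

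Several other tools have earlier sources. The commutation index in Lemma~\ref{l.index} is from \cite{ho,linz,ackk}. Time-averaged samplers were used to produce small commutators in \cite{cr}. The use of random times in Theorem~\ref{t.tfd} is from \cite{bks}, and adiabatic following without a gap goes back to \cite{ae}. Lemma~\ref{l.simplex} is a quantitative relative of the fact that KMS states form a simplex \cite{br}. The Gaussian rotation in Lemma~\ref{l.cavity} is due to Maurey and Pisier \cite{pisier}.

\subsection*{Comments on the proof}

Suppose that the Gibbs state splits into clusters between which the sampler moves slowly. When $\beta$ increases, the weight of each cluster changes at a rate given by its mean energy. Annealing therefore succeeds if all clusters have the same mean energy up to an error $o(1)$. This is a delicate requirement, since the energy is of order $N$ and its thermal fluctuations are of order $\sqrt N$.

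We never construct clusters. They are represented by bounded observables $P$ that almost commute with every $\psi_j$, and the requirement becomes $\rho(PH)-\rho(P)\rho(H)=o(1)$. The energy is $N$ times a functional of the self-overlap, so we need the equations for the self-overlap, tested against $P$, with an error $o(1/N)$. The difficulty is that $P$ depends on $g$ in an uncontrolled way, which rules out Gaussian integration by parts. We show that the correlations of $P$ with local operators factor through one classical random variable. Anticommutation then gives the error $N^{-(q-1)/2}$, which is small enough when $q\ge4$.

We do not prove a spectral gap. The exponent $a$ depends on $q$ and $\beta$ and is not optimized, and the errors in the theorems are fixed powers of $N$.

\subsection*{Organization of the paper}
Section~\ref{s.loop} derives the loop equations. Sections~\ref{s.gelfand} and~\ref{s.rp} prove that the self-overlap concentrates. Section~\ref{s.central} studies almost central observables, and Section~\ref{s.energy} shows that they are uncorrelated with the energy. The theorems are proved in Section~\ref{s.anneal}.

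Throughout, $\beta$ ranges over a fixed interval $[0,\bar\beta]$ and $N$ is large. Constants may depend on $q$ and $\bar\beta$, but not on $\beta$ or $N$.

\section{Loop equations for the self-overlap}\label{s.loop}

A \emph{contour} is a piecewise linear path $\gamma:[0,\Theta]\to\C$ from $0$ to $1$ with $\gamma'\in\{1,\ii,-\ii\}$. After Section~\ref{s.gelfand}, only the straight contour $\gamma(u)=u$ is used.

Consider anticommuting symbols $\psi_i(u)$, for $i\le N$ and $u\in(0,\Theta)$. For $u_1>\dots>u_k$, set
\[
\cT[\psi_{i_1}(u_1)\cdots\psi_{i_k}(u_k)]=e^{-(1-\gamma(u_1))\beta H}\psi_{i_1}e^{-(\gamma(u_1)-\gamma(u_2))\beta H}\cdots\psi_{i_k}e^{-\gamma(u_k)\beta H}.
\]
We extend $\cT$ by antisymmetry and linearity, and we break ties by averaging over all orders. The inequality of H\"older and the formula of Duhamel give, for each monomial $m$,
\begin{equation}\label{e.holder}
\|\cT[m]\|_1\le Z,\qquad \partial_{g_I}\cT[m]=-\beta\varsigma\int\cT[A_I(x)m]\dd\gamma(x).
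\end{equation}

The \emph{self-overlap} is
\[
R(u,v)=\frac1N\sum_{i=1}^N\psi_i(u)\psi_i(v).
\]
Its entries commute, and $R(u,v)=-R(v,u)$. Let $\cP$ be the algebra of formal polynomials in such variables, that is, of finite sums
\[
F=\sum_k\int R(u_1,v_1)\cdots R(u_k,v_k)\dd\mu_k
\]
with complex Borel measures $\mu_k$. We write $|F|$ for the least total variation of $(\mu_k)$ in such a representation. For a bounded random operator $P=P(g)$, we set
\[
\la F\ra_P=\frac{\E\tr(P\,\cT[F])}{\E Z},\qquad \la F\ra=\la F\ra_1 .
\]
By \eqref{e.holder}, $|\la F\ra|\le|F|$. Since $\varsigma^2\sum_IA_I(u)A_I(v)=\frac NqR(u,v)^q$, Gaussian integration by parts yields
\begin{equation}\label{e.dbeta}
\partial_\beta\,\E\tr\cT[F]=\frac{\beta N}q\,\E\tr\cT\Big[F\iint R^q\dd\gamma\dd\gamma\Big].
\end{equation}
So averaging over the disorder produces the weight $\exp(\frac{\beta^2N}{2q}\iint R^q)$. Its exponent is the analogue of the self-overlap term subtracted in \cite{chen}.

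For kernels, we write $(X*Y)(u,v)=\int X(u,x)Y(x,v)\dd\gamma(x)$, while products and powers are pointwise. Let $S(u,v)=\sgn(u-v)$ and
\[
D=R-S-\beta^2S*R^d*R .
\]
The relation $D=0$ is the Schwinger--Dyson equation. Let $\nabla_{u,v}$ be the derivation of $\cP$ given by
\[
\nabla_{u,v}R(x,y)=S(u,y)R(v,x)-S(u,x)R(v,y).
\]
It satisfies $|\nabla_{u,v}F|\le2\deg(F)|F|$. We denote by $\E_i$ the expectation over $(g_I)_{I\ni i}$. A monomial in the symbols is \emph{balanced} if every index occurs in it an even number of times. Conjugation by $\psi_i$ changes the sign of $A_I$ exactly when $i\in I$. Hence, for balanced $m$,
\begin{equation}\label{e.gauge}
\psi_i\cT[m]\psi_i\ \text{ is obtained from }\cT[m]\text{ by changing the signs of }(g_I)_{I\ni i}.
\end{equation}

\begin{lemma}\label{l.loop}
Let $F$ be a product of $k$ entries of $R$. Then
\[
D(u,v)F-\frac1N\nabla_{u,v}F=\frac1N\sum_{i=1}^N\mathcal D_i,\qquad\text{with}\qquad\E_i\cT[\mathcal D_i]=0 .
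\]
Each $\mathcal D_i$ is a combination of balanced monomials of degree at most $2k+2q$, with total weight at most $C(1+k)$. In particular,
\begin{equation}\label{e.loop}
\la D(u,v)F\ra=N^{-1}\la\nabla_{u,v}F\ra,\qquad\forall F\in\cP .
\end{equation}
\end{lemma}

\begin{proof}
Set $\Phi=\psi_i(v)F$ and, using left derivatives,
\[
\mathcal D_i=\psi_i(u)\Phi-\sum_yS(u,y)\frac{\partial\Phi}{\partial\psi_i(y)}-\beta^2\int(S*R^d)(u,x)\psi_i(x)\Phi\dd\gamma(x).
\]
The identity for the average over $i$ and the bound on the weight are immediate.

Let $f(y)=\cT[\psi_i(y)\Phi]$. At a time $y$ occurring in $\Phi$, this function jumps by $2\cT[\partial\Phi/\partial\psi_i(y)]$ and equals the mean of its one-sided limits. Elsewhere, writing $A_I=\psi_iB_I$, we have
\[
f'(y)=-2\beta\varsigma\gamma'(y)\sum_{I\ni i}g_I\cT[B_I(y)\Phi].
\]
Moreover, $f(0+)+f(\Theta-)=[\psi_i,\cT[\Phi]]$. We insert these facts into
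\[
f(u)=\tfrac12\big(f(0+)+f(\Theta-)\big)+\tfrac12\int S(u,y)\dd f(y),
\]
apply $\E_i$, and integrate by parts using \eqref{e.holder}. Since
\[
\varsigma^2\sum_{I\ni i}A_I(x)B_I(y)=R(y,x)^d\psi_i(x),
\]
we obtain $\E_i\cT[\mathcal D_i]=\frac12[\psi_i,\E_i\cT[\Phi]]$. The left side commutes with $\psi_i$ by \eqref{e.gauge}, and the right side anticommutes with $\psi_i$. So both vanish.
\end{proof}

\section{Locating the self-overlap via Gelfand theory}\label{s.gelfand}

The functional $\la\cdot\ra$ is not given by a probability measure on kernels. We locate $R$ by computing the spectrum of a Banach algebra instead.

\begin{proposition}\label{p.locate}
For each $\beta$, there is a probability measure $\mu$ such that the function $w(\tau)=\int e^{-\tau\omega}\dd\mu(\omega)$ satisfies $w(\tau)=w(1-\tau)$ on $[0,1]$, and $G(u,v)=S(u,v)w(|u-v|)$ solves
\begin{equation}\label{e.sd}
G=S+\beta^2S*G^d*G
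\end{equation}
on the straight contour. The map $\beta\mapsto G$ is continuous in the uniform norm. Set $h=R-G$ and
\[
M_k=\sup\big|\la h(u_1,v_1)\cdots h(u_k,v_k)\ra\big|,
\]
with the supremum over times in $(0,1)$. For every $\eps>0$ and all large $N$, we have $M_k\le\eps^k$ whenever $\log N\le k\le2\log N$ and $\beta\le\bar\beta$.
\end{proposition}

In the proof, $\gamma$ follows $[0,1]$ except for two \emph{spikes}, based at $\alpha_1=1/2$ and $\alpha_2=1/\sqrt2$. The spike at $\alpha$ rises to $\alpha+\ii\ell$ and returns, where $\ell>0$ is a small constant. For a time $u$ on a spike, $\check u$ is the other time with $\gamma(\check u)=\gamma(u)$. Times off the spikes are called \emph{horizontal}. On polynomials involving only horizontal times, $\la\cdot\ra$ is the same as for the straight contour.

Given times $u_1<\dots<u_m$ on the rising branch of one spike, $a\in\C^m$, and $z\in\C$ with $|z|=1$, we call
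\[
p=z\sum_{j,k}\bar a_ja_kR(\check u_j,u_k)-\sum_{j>k}\bar a_ja_kR(u_j,u_k)-\sum_{j<k}\bar a_ja_kR(\check u_j,\check u_k)-\sum_j|a_j|^2
\]
a \emph{probe}. Probes record the fact that evolution along a spike is unitary.

\begin{lemma}\label{l.probe}
There is a submultiplicative seminorm $\|\cdot\|_*$ on $\cP$, independent of $N$ and $\beta$, such that $|\la F\ra|\le\|F\|_*\le|F|$, and $\|1+tp\|_*\le1+C_pt^2$ for every probe $p$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
Fix $i$, and adjoin a fermionic mode $b$ with zero Hamiltonian. Insert the even unitary
\[
V_j=(1+t|a_j|^2)^{-1/2}\big(1+\sqrt t\,(a_jb^*+\bar a_jb)\psi_i\big)
\]
at $u_j$, its adjoint at $\check u_j$, and $z^{b^*b}$ at the tip. Taking the vacuum expectation in $b$ gives an even polynomial $\pi_i$ in the symbols. Let $p_i$ be $p$ with $\psi_i(u)\psi_i(v)$ in place of $R(u,v)$. Expanding to second order in $\sqrt t$, we find that $1+tp_i-\pi_i$ is a combination of monomials of total weight at most $C_pt^2$.

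For a product of a monomial and any number of polynomials of the form $\pi_i$, the operator $\cT[\cdot]$ has trace norm at most $Z$. Indeed, use one mode for each factor. For each way of breaking ties, a spike then contributes the vacuum expectation of a unitary, which is a contraction, and H\"older's inequality applies.

Since $p$ is the average of the $p_i$, it follows that $|\la FQ\ra|\le|F|$ for every product $Q$ of factors $(1+tp)/(1+C_pt^2)$. We define $\|F\|_*$ as the infimum of $\sum_j|F_j|$ over finite representations $F=\sum_jF_jQ_j$ with such products $Q_j$.
\end{proof}

We call an antisymmetric Borel kernel $G$ on the contour \emph{admissible} if $|G|\le1$, if \eqref{e.sd} holds, and if $\re p(G)\le0$ for every probe. For such a kernel, $G-S$ is Lipschitz with a uniform constant.

\begin{lemma}\label{l.rigid}
If $\ell$ is small, then all admissible kernels at a given $\beta$ have the same horizontal restriction. It solves \eqref{e.sd} on the straight contour and has the form stated in Proposition~\ref{p.locate}.
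\end{lemma}

\begin{proof}
\textit{Step 1: the spikes cancel.} Let $\delta$ be the supremum of $|G(\check u,v)-G(u,v)|$ over $u$ on a rising branch and $v\notin[u,\check u]$. By \eqref{e.sd},
\[
G(\check u,v)-G(u,v)=2\beta^2\int_u^{\check u}\!\dd\gamma(y)\int\!\dd\gamma(x)\,G(y,x)^dG(x,v).
\]
If $x$ is not between $y$ and $\check y$, we pair $(y,x)$ with $(\check y,x)$. Otherwise, we pair it with $(y,\check x)$. Paired points carry opposite weights, and their integrands differ by at most $q\delta$. Hence $\delta\le C\ell\delta$, so $\delta=0$. The same pairing shows that the horizontal restriction solves \eqref{e.sd} on the straight contour.

\textit{Step 2: analyticity.} Extend this restriction antiperiodically in each variable, and let $W$ be its continuous extension from $\{0<\tau-\tau'<1\}$ to the closed strip. Then $W(\tau,\tau)=1$, $W(\tau'+1,\tau)=W(\tau,\tau')$, and
\[
\frac{\partial_1W(\tau,\tau')}{2}=\beta^2\int_{\tau'}^\tau W(\tau,x)^dW(x,\tau')\dd x-\beta^2\int_\tau^{\tau'+1}W(x,\tau)^dW(x,\tau')\dd x .
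\]
The symmetry gives a similar formula for $\partial_2W$. Let $a_n$ be the largest uniform norm of an $n$-fold derivative of $W$ along the fields $\partial_1$, $\partial_2$, $\partial_1+\partial_2$. Define formal series by $A(z)=\sum a_nz^n/n!$ and $A(z)^q=\sum b_nz^n/n!$.

Differentiating one of the integrals $n$ times gives an integral and at most $2n$ boundary terms of order $n-1$. In each of these terms, each field acts on each factor $W$ as one of the three fields or as zero. So $W$ is smooth and $a_{n+1}\le C(b_n+nb_{n-1})$. Thus $A$ is majorized by the solution of $y'=C(1+z)y^q$, $y(0)=1$. It follows that $W$ extends holomorphically, with $|W|\le2$, to a complex neighborhood of the closed strip of uniform width.

For small $\ell$, define an antisymmetric kernel by $\widetilde G(u,v)=W(\gamma(u),\gamma(v))$ for $u>v$. Split the double integral in \eqref{e.sd} according to the order of the four times. Each piece is an iterated integral of a holomorphic function, so Cauchy's theorem and analytic continuation show that $\widetilde G$ solves \eqref{e.sd} on the contour. Subtracting the two equations, we see that $G-\widetilde G$ is Lipschitz with constant $C\|G-\widetilde G\|_\infty$. It vanishes at horizontal times, and every time is within $\ell$ of these. Hence $G=\widetilde G$ if $\ell$ is small.

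\textit{Step 3: translation invariance.} For a probe with $\gamma(u_j)=\alpha+\ii s_j$, we now have
\[
p(G)=(z-1)\sum_{j,k}\bar a_ja_kW(\alpha+\ii s_j,\alpha+\ii s_k).
\]
Its real part is nonpositive for all $|z|=1$, so the sum is real and nonnegative. Thus $W(\alpha+\ii s,\alpha+\ii s')$ is a positive semi-definite kernel on $(0,\ell)$. In particular it is Hermitian, and analytic continuation gives
\[
\overline{W(\tau,\tau')}=W(2\alpha-\tau',2\alpha-\tau),\qquad\alpha\in\{\alpha_1,\alpha_2\}.
\]
So $W$ is invariant under diagonal translation by the irrational number $2(\alpha_2-\alpha_1)$, as well as by $1$. Hence $W(\tau,\tau')=w(\tau-\tau')$ with $w(\tau)=w(1-\tau)$.

By Krein's extension theorem, $s\mapsto w(\ii s)$ agrees near zero with the Fourier transform of a probability measure $\mu$. Since $w$ is holomorphic near $[0,1]$, the L\'evy--Raikov theorem gives $w(\tau)=\int e^{-\tau\omega}\dd\mu(\omega)$ there.

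\textit{Step 4: uniqueness.} A function $f$ on $[0,1]$ with $f(\tau)=f(1-\tau)$ is determined by the coefficients $f_\nu=\int_0^1f(\tau)\sin(\nu\tau)\dd\tau$, for $\nu\in\{\pi,3\pi,\dots\}$. With $\sigma=\beta^2w^d$, we have
\[
w_\nu=\int\frac{\nu(1+e^{-\omega})}{\nu^2+\omega^2}\dd\mu(\omega)>0,\qquad w_\nu\Big(\frac\nu2+\sigma_\nu\Big)=1,
\]
where the second relation is \eqref{e.sd}. For two solutions, $w_\nu-\widetilde w_\nu=-w_\nu\widetilde w_\nu(\sigma_\nu-\widetilde\sigma_\nu)$. Since $d$ is odd, Parseval's identity gives
\[
0\le\int_0^1(w-\widetilde w)(\sigma-\widetilde\sigma)\dd\tau=-2\sum_\nu w_\nu\widetilde w_\nu(\sigma_\nu-\widetilde\sigma_\nu)^2 .
\]
Therefore $\sigma=\widetilde\sigma$ and $w=\widetilde w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.locate}]
Let $\cJ\subseteq\cP$ be the ideal of finite sums
\[
r=\sum_k\int D(u_0,v_0)R(u_1,v_1)\cdots R(u_k,v_k)\dd\mu_k .
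\]
We say that $r$ has size at most $B$ if its degree and the total variation of $(\mu_k)$ are at most $B$. For $r_1,\dots,r_j$ of size at most $B$, and a product of total degree at most $k\le N$,
\begin{equation}\label{e.relations}
|\la r_1\cdots r_jF\ra|\le(C_Bk/N)^{j/2}|F| .
\end{equation}
Indeed, one application of \eqref{e.loop} gains a factor $C_Bk/N$ and leaves at least $j-2$ of the relations intact.

Let $\mathcal A$ be the commutative Banach algebra obtained by completing $\cP/\cJ$ for the quotient of $\|\cdot\|_*$. It is nonzero. Otherwise $1=y+r$ with $\|y\|_*<1/2$ and $r\in\cJ$, while $\la1\ra=1$ and $\la r\ra\to0$. So $\mathcal A$ has a character.

By the definition of $D$ and antisymmetry,
\begin{equation}\label{e.lip}
(R-S)(u,v)-(R-S)(u',v')=y+r,\qquad|y|\le C(|u-u'|+|v-v'|),
\end{equation}
where $r$ is a signed sum of four entries of $D$. Rounding times to a grid, we can therefore approximate every polynomial in $\mathcal A$ by finite combinations of products of entries of $R$. Hence each character $\chi$ is evaluation at the kernel $\chi(R(u,v))$. Characters are contractive, so this kernel is admissible by Lemma~\ref{l.probe}. This proves the existence of $G$. Admissibility is preserved under uniform limits as $\beta$ varies, so continuity follows from the Arzel\`a--Ascoli theorem and Lemma~\ref{l.rigid}.

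Lemma~\ref{l.rigid} also shows that every character vanishes on $h(u,v)$ for horizontal $u,v$. These elements thus have spectral radius zero. They commute, and by \eqref{e.lip} they form a precompact set. Fix $\eps\in(0,1/4)$. Using a finite $\eps/4$-net, we see that every product of $n$ of them has norm at most $C_\eps(\eps/2)^n$ in $\mathcal A$. Fix $n$ for which this is less than $\eps^n$.

Using \eqref{e.lip} and a finite net of $n$-tuples, we write each such product as $y+r$, with $\|y\|_*\le2\eps^n$ and with $r\in\cJ$ of uniformly bounded size. By the continuity of $D$ and $G$, this remains true in a neighborhood of $\beta$, with $3\eps^n$ in place of $2\eps^n$. Let $B\ge2$ bound $|y|$ and $|r|$, and choose $\kappa\in(0,1/2)$ with $B^\kappa\le2$.

Split a product of $k$ entries of $h$ into $m=\lfloor k/n\rfloor$ blocks and a remainder, and expand it into $2^m$ terms. We use Lemma~\ref{l.probe} for terms with at most $\kappa m$ factors $r$, and \eqref{e.relations} for the others. This gives
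\[
M_k\le2^{n+m}\Big(2^m(3\eps^n)^{m/2}+B^m(C_\eps k/N)^{\kappa m/2}\Big)\le(8\sqrt\eps)^k
\]
for $\log N\le k\le2\log N$ and large $N$. Since $\eps$ is arbitrary and $[0,\bar\beta]$ is compact, the proof is complete.
\end{proof}

\section{Fluctuation bounds via reflection positivity}\label{s.rp}

Set $\Sigma=\beta^2G^d$ and $\Gamma=d\beta^2G^{d-1}$. The \emph{ladder operator} acts on antisymmetric functions in $L^2([0,1]^2)$ by $\sK f=G*(\Gamma f)*G$. Equivalently, $\sK=\frac12\sC^0\Gamma$, where $\sC^0$ has the kernel
\[
\sC^0(u,v;x,y)=G(u,y)G(v,x)-G(u,x)G(v,y).
\]
The operator $\sK$ has a bounded kernel and depends continuously on $\beta$.

\begin{proposition}\label{p.fluct}
For every $\beta$, the operator $1-\sK$ is invertible. Moreover, $M_k\le C_kN^{-2k/5}$ for every $k$, and $M_1+M_2\le C/N$.
\end{proposition}

We first record a recursion that will be used twice. Given $P$, let $m_k$ be the supremum of $|\la F\ra_P|$ over products $F$ of $k$ entries of $h$, with $m_{-1}=0$. Let $e_k$ be the supremum of $|\la D(u,v)F-N^{-1}\nabla_{u,v}F\ra_P|$ over $u,v$ and products $F$ of $k-1$ entries of $h$.

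\begin{lemma}\label{l.rec}
If $1-\sK$ is invertible, then for every $k\ge1$,
\begin{equation}\label{e.rec}
m_k\le C_0\Big(\sum_{j=1}^dm_{k+j}+\frac kN(m_{k-1}+m_{k-2})+e_k\Big),
\end{equation}
where $C_0\ge1$ depends only on $q$, $\bar\beta$ and a bound on $\|(1-\sK)^{-1}\|$.
\end{lemma}

\begin{proof}
Transposing \eqref{e.sd} gives $S+G*\Sigma*S=G$. Therefore
\begin{equation}\label{e.linearize}
D+G*\Sigma*D=h-G*(\beta^2R^d-\Sigma)*R=h-\sK h-Q,
\end{equation}
where $Q$ consists of terms of degrees $2,\dots,q$ in $h$. The operator
\[
(1-\sK)^{-1}=1+\sK+\sK(1-\sK)^{-1}\sK
\]
is the identity plus a bounded kernel. We apply it to the antisymmetric part of \eqref{e.linearize}, multiply by $k-1$ entries of $h$, and apply $\la\cdot\ra_P$. Since $\nabla_{u,v}h$ is affine in $h$, we obtain \eqref{e.rec}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.fluct}]
\textit{Step 1: consequences of invertibility.} Let $\beta$ range over a compact set on which $1-\sK$ is invertible. By \eqref{e.loop}, the sequence $(M_k)$ satisfies \eqref{e.rec} with $e_k=0$. Let $\lambda=1/(4C_0d)$, $\eps<\lambda$, $k_0=\lceil\log N\rceil$, and
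\[
x_k=N^{-2k/5}+(\eps/\lambda)^{k_0}\lambda^k .
\]
For large $N$ and $1\le k<k_0$, the right side of \eqref{e.rec} evaluated on $(x_k)$ is at most $x_k/2$. We have $M_0\le x_0$, and $M_k\le x_k$ for $k_0\le k\le k_0+d$ by Proposition~\ref{p.locate}. Considering the largest ratio $M_k/x_k$, we get $M_k\le x_k$ for all $k\le k_0$. Since $\eps$ is arbitrary, $M_k\le C_kN^{-2k/5}$. Then \eqref{e.rec} gives $M_1+M_2\le C/N$.

Multiply \eqref{e.linearize} by $Nh(x,y)$ and use \eqref{e.loop}. Since $NM_k\to0$ for $k\ge3$, we find
\[
N\la h(u,v)h(x,y)\ra\longrightarrow\sC(u,v;x,y),\qquad\sC=(1-\sK)^{-1}\sC^0 .
\]
In particular, $\sC$ is symmetric in the two pairs.

We extend kernels antiperiodically and use the coordinates $(u,v)=(t+\frac x2,t-\frac x2)$, with $t\in\R/\mathbb Z$ and $x\in(0,1)$. An antisymmetric kernel takes the same value at $(t,x)$ and at $(t+\frac12,1-x)$. Both $\sK$ and $\sC$ are invariant under rotations of $t$.

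Let $F=\sum_lc_lh(u_l,v_l)$ with $0<v_l<u_l<\frac12$, and $F^\dagger=\sum_l\bar c_lh(1-v_l,1-u_l)$. Then $\cT[F^\dagger F]$ has the form $X^*X$. Hence
\begin{equation}\label{e.rp}
\sum_{l,m}\bar c_lc_m\sC(-t_l,x_l;t_m,x_m)\ge0 .
\end{equation}

\textit{Step 2: invertibility.} Suppose that $\beta_c$ is the first point at which $1-\sK$ is not invertible. Then $\beta_c>0$. The kernel $V$ of $1-\sK$ at $\beta_c$ is finite-dimensional and rotation invariant, and it consists of continuous functions.

The space $V$ contains no nonzero function of $x$ alone. Indeed, we may take such a function $f$ real, and then $f_\nu=-w_\nu^2(\Gamma f)_\nu$. Since $\Gamma\ge0$,
\[
0\le\int_0^1\Gamma f^2\dd x=-2\sum_\nu w_\nu^2(\Gamma f)_\nu^2 ,
\]
which forces $f=0$.

For $\beta<\beta_c$ we have $(1-\sK)^{-1}=1+\frac12\sC\Gamma$, so $\|\sC\|_2\to\infty$ as $\beta\uparrow\beta_c$. The normalized kernel $\sC/\|\sC\|_2$ is fixed up to $o(1)$ by $\sK$ acting on either pair. Since $\sK\otimes\sK$ is compact, a subsequence converges in $L^2$ to a nonzero $\mathsf E\in V\otimes V$. This limit is rotation invariant and satisfies \eqref{e.rp}. It is thus a finite sum
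\[
\mathsf E(t,x;t',x')=\sum_{n\ne0}e^{2\pi\ii n(t-t')}\mathsf E_n(x,x').
\]

Fix $x<\frac12$ and let $f(t)=\sum_{n\neq0}e^{-2\pi\ii nt}\mathsf E_n(x,x)$. By \eqref{e.rp}, the kernel $f(t+t')$ is positive semi-definite for $t,t'$ near $\frac14$. So the matrix $(f^{(j+k)}(\frac12))_{j,k\ge0}$ is positive semi-definite. The entire function $f(\frac12+t)+f(\frac12-t)$ then has nonnegative Taylor coefficients, and it is nonnegative on $\R$. It has mean zero, so it vanishes. The matrix thus has zero diagonal, and $f=0$.

By the Cauchy--Schwarz inequality for \eqref{e.rp}, $\mathsf E_n(x,x')=0$ for all $x,x'<\frac12$. The symmetry $x\mapsto1-x$ then gives $\mathsf E=0$, a contradiction. Hence Step~1 applies on all of $[0,\bar\beta]$.
\end{proof}

\section{Almost central observables}\label{s.central}

We begin with two estimates on the fermions. The first holds in every state.

\begin{lemma}\label{l.index}
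For every state $\varphi$, every index $i$, and all unitaries $U_0,U_1,U_2$,
\begin{gather}
\sum_{|M|=m}|\varphi(\psi_M)|^2\le C_mN^{\lfloor m/2\rfloor},\label{e.index}\\
\sum_{I,I'\ni i}|\varphi(U_0A_IU_1A_{I'}U_2)|^2\le CN^d .\label{e.index2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\kappa_m$ be the best constant in $\|\phi\|^2\le\kappa_m\sum x_M^2$, where $\phi=\sum_{|M|=m}x_M\psi_M$ has real coefficients. Grouping the sets by their least element gives $\kappa_m\le N\kappa_{m-1}$. If $m$ is odd, disjoint monomials anticommute, and inclusion--exclusion gives
\[
\phi^2=\sum_{K\ne\emptyset}(-1)^{|K|+1}\Big(\sum_{M\supseteq K}x_M\psi_M\Big)^2 .
\]
Since $\phi^*=\pm\phi$, this implies $\kappa_m\le2^m\max_{j<m}\kappa_j$ for odd $m$. So $\kappa_m\le C_mN^{\lfloor m/2\rfloor}$. The numbers $\varphi(\psi_M)$ are all real or all imaginary, and \eqref{e.index} follows by duality.

In \eqref{e.index2}, we may assume by convexity that $\varphi$ is given by a unit vector $v$. Let $X$ and $Y$ be the matrices with columns $A_IU_0^*v$ and $U_1A_{I'}U_2v$. The sum equals
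\[
\tr(XX^*YY^*)\le\|X^*X\|_2\|Y^*Y\|_2 .
\]
Up to phases, the entries of each Gram matrix are the expectations of $\psi_{I\triangle I'}$ in one state. A set of size $2j$ arises from $O(N^{d-j})$ pairs $I,I'\ni i$. So \eqref{e.index} bounds both squared norms by $CN^d$.
\end{proof}

By \eqref{e.index}, the function $g\mapsto\log Z$ is Lipschitz with constant $CN^{-1/2}$. As in \cite{ackk}, Gaussian concentration gives
\begin{equation}\label{e.Z}
\E Z^2\le C(\E Z)^2,\qquad\mathbb P\big(Z/\E Z\notin[\tfrac12,2]\big)\le Ce^{-cN}.
\end{equation}

\begin{lemma}\label{l.tail}
There is $r\in(0,1]$ with the following property. Let $H'$ have couplings $g'$, where $g'_I=g_I$ for $I\not\ni i$, and the pairs $(g_I,g_I')_{I\ni i}$ are independent standard Gaussian pairs with a common correlation in $[-1,1]$. Then
\[
\E\tr\big(e^{-(1+t)\beta H}e^{t\beta H'}\big)\le2\,\E Z,\qquad\forall t\in[-r,r].
\]
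\end{lemma}

\begin{proof}
We have $e^{-sH}e^{sH'}=\sum_ms^mY_m/m!$, where $Y_0=1$ and $Y_m=Y_{m-1}H'-HY_{m-1}$. After cancellations, $Y_m$ is a sum over sequences $I_1,\dots,I_m$ in which each $I_l$ meets $\{i\}\cup I_1\cup\dots\cup I_{l-1}$. Each sequence contributes $2^m$ terms. Each term is a unitary times $\varsigma^m$ times a product of $m$ couplings.

We integrate these couplings by parts against $e^{-\beta H}$. Each position $l$ is then of one of three kinds. If it is differentiated, it gives an extra factor $\beta\varsigma$ by \eqref{e.holder}, and $I_l$ has at most $qm\binom Nd\le qm\varsigma^{-2}$ values. If it is the first member of a pair, it carries the factor $\varsigma^2$ of the pair, and $I_l$ again has at most $qm\varsigma^{-2}$ values. If it is the second member of a pair, it has at most $m$ possible partners, and the partner determines $I_l$. Hence
\[
|\E\tr(e^{-\beta H}Y_m)|\le\big(2m(q\beta+q+1)\big)^m\E Z .
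\]
We conclude by summing over $m$ with $s=t\beta$.
\end{proof}

Set $\theta=r/(1+r)\le\frac12$ and $\mathsf Q(\rho',\rho)=\tr(\rho'^{\,1+r}\rho^{-r})$. This quantity does not increase under channels \cite{petz}. Applying this to a measurement with two outcomes gives
\begin{equation}\label{e.renyi}
\rho'(X)\le\mathsf Q(\rho',\rho)^{1-\theta}\rho(X)^\theta,\qquad0\le X\le1 .
\end{equation}
We call $g$ \emph{regular} (at $\beta$) if
\[
\max_I|g_I|\le N,\qquad\tfrac12\le Z/\E Z\le2,\qquad\max_j\mathsf Q(\psi_j\rho\psi_j,\rho)\le N^{4q}.
\]
Lemma~\ref{l.tail} with correlation $-1$, together with \eqref{e.Z}, shows that
\begin{equation}\label{e.irr}
\mathbb P(g\text{ is not regular})\le CN^{1-4q}.
\end{equation}

For $\eta\in(0,1]$, we say that $P$ is \emph{$\eta$-central} if
\[
P=P^*,\qquad\|P\|\le2,\qquad\max_j\|[P,\psi_j]\|_\rho\le\eta .
\]
We write $\eta_*$ for any quantity of the form $N^C\eta^c$, where $C<\infty$ and $c>0$ depend only on $q$, $\bar\beta$ and the degrees of the words involved. These degrees will be bounded. So $\eta_*$ is smaller than any given power of $N$ once $\eta=N^{-K}$ with $K$ large.

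A \emph{real word} of degree $k$ is a unitary which, up to a phase, has the form
\[
U=e^{\ii s_0\beta H}\psi_{j_1}e^{\ii s_1\beta H}\cdots\psi_{j_k}e^{\ii s_k\beta H},\qquad s\in\R^{k+1}.
\]

\begin{lemma}\label{l.calculus}
Let $g$ be regular and let $P$ be $\eta$-central.
\begin{enumerate}
\item For a real word $U$, $\|[P,U]\|_\rho\le(1+|s|)\eta_*$. Moreover, $\|P\|_\rho^2\le|P|_\rho^2+\eta_*$.
\item For a nonzero monomial $m$, there is a random real word $U$, with expectation denoted by $\mathbf E$, such that
\[
\tr(P\cT[m])=\pm Z\,\mathbf E\rho(PU)+O(Z\eta_*).
\]
The letters of $U$ are those of $m$ in a cyclic shift of the time order, and letters at equal times remain adjacent. The sign and the law of the shift and of $s$ depend only on the times in $m$, and $\mathbf E|s|\le C$.
\item For a monomial $m$ of even degree, $\tr(P\cT[m])$ changes by $O(Z\eta_*)$ if $P$ is replaced by $\psi_iP\psi_i$, or if all times are rotated, with the convention $\psi_j(u+1)=-\psi_j(u)$.
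\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|Xe^{\ii sH}\|_\rho=\|X\|_\rho$. For a contraction $X$, \eqref{e.renyi} gives $\|X\psi_j\|_\rho\le N^{2q}\|X\|_\rho^\theta$. By iteration, $\|[P,\psi_j]U\|_\rho\le\eta_*$ for every real word $U$. The Leibniz rule then gives $\|[P,H]U\|_\rho\le\eta_*$. Together with Duhamel's formula, these imply the first claim. In an eigenbasis of $H$, one checks that
\begin{equation}\label{e.skew}
\|P\|_\rho^2-|P|_\rho^2=\tfrac12\|[P,\rho^{1/2}]\|_2^2\le\tfrac14\beta^2\|[P,H]\|_\rho^2 ,
\end{equation}
which completes (1).

Consider two propagators in $\cT[m]$ whose lengths have sum $b$, and replace these lengths by $z$ and $b-z$. The result is bounded and holomorphic on $0\le\re z\le b$. By Poisson's formula, $\cT[m]$ is an average of boundary values, at which one of the two propagators is unitary. The mean of $|\operatorname{Im}z|$ is at most $1$. Repeating this until only one nonunitary propagator remains, we get
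\[
\cT[m]=\pm Z\,\mathbf E[U_1\rho U_2]
\]
with real words $U_1,U_2$. Claim (2) follows from (1), with $U=U_2U_1$.

The same representation gives $|\tr(X\cT[m])|\le Z\eta_*$ when $X$ is $[P,\psi_j]$, $\psi_j[P,\psi_j]$ or $[P,H]$. Under rotation, the derivative of $\cT[m]$ is its commutator with $\beta H$, and its jumps are sums of commutators of letters $\psi_j$ with shorter words. This proves (3).
\end{proof}

The next lemma is the key to handling the dependence of $P$ on the disorder. Its point is that the seminorm $\Xi$ does not depend on $P$.

\begin{lemma}\label{l.simplex}
Let $g$ be regular. Let $U_1,\dots,U_A$, with $A\le N^{2q}$, be real words of bounded degree with the same times $s$. Suppose that $\sum_a|\varphi(U_a)|^2\le\kappa^2$ for every state $\varphi$. Then there is a random vector $Y\in\C^A$ with $\mathbf E|Y|^2\le(\kappa+2)^2$ such that, for every $\eta$-central $P$ and every $\xi\in\R^A$,
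\[
\Big|\sum_a\xi_a\rho(PU_a)\Big|\le\|P\|_\rho\,\Xi(\xi)+(1+|s|)\eta_*\sum_a|\xi_a|,\qquad\Xi(\xi)^2=\mathbf E\Big|\sum_a\xi_aY_a\Big|^2 .
\]
\end{lemma}

\begin{proof}
For $y\in\{\pm1,\pm\ii\}$, let $K_{a,y}=(1+\bar yU_a)/\sqrt8$. Then
\[
\cM_a(\varphi):=\sum_yK_{a,y}\varphi K_{a,y}^*=\tfrac12(\varphi+U_a\varphi U_a^*),\qquad\sum_y2y\,K_{a,y}\varphi K_{a,y}^*=U_a\varphi .
\]
Set $\rho_a=\cM_a(\rho)$, and let $\cR_a(\varphi)=\rho^{1/2}\cM_a^*(\rho_a^{-1/2}\varphi\rho_a^{-1/2})\rho^{1/2}$ be the Petz channel. It maps $\rho_a$ to $\rho$.

Starting from $\rho$, we repeat the following step $n=A^2$ times: choose $a$ uniformly, measure with the operators $(K_{a,y})_y$, and apply $\cR_a$. Let $(a_t,y_t)$ be the outcomes and $\varphi_t$ the conditional states. The averaged step $\Phi=A^{-1}\sum_a\cR_a\cM_a$ fixes $\rho$, so $\mathbf E\varphi_t=\rho$. With $(e_a)$ the standard basis, set
\[
Y^{(t)}=2Ay_te_{a_t},\qquad Y=\frac1n\sum_{t=1}^nY^{(t)} .
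\]
Given the past, $Y^{(t)}$ has mean $(\varphi_{t-1}(U_a))_a$, whose norm is at most $\kappa$. The martingale part of $Y$ has second moment at most $4A^2/n=4$. Hence $\mathbf E|Y|^2\le(\kappa+2)^2$.

Let $p=\varphi_n(P)$, so that $\mathbf Ep^2\le\rho(P^2)=\|P\|_\rho^2$. We write $\delta$ for quantities of the form $(1+|s|)\eta_*$. By the Cauchy--Schwarz inequality, it suffices to show that $|\mathbf E[pY^{(t)}_a]-\rho(PU_a)|\le\delta$. We have
\begin{equation}\label{e.traj}
\mathbf E[pY_a^{(t)}]-\rho(PU_a)=\sum_y2y\tr\big(XK_{a,y}\rho K_{a,y}^*\big),\qquad X=\cR_a^*(\Phi^*)^{n-t}P-P .
\end{equation}

Recall that $|\cM^*X|_\rho\le|X|_{\cM(\rho)}$ for every channel $\cM$, and that $\cR_a^*$ is the adjoint of $\cM_a^*$ for the inner products $(\cdot,\cdot)_\rho$ and $(\cdot,\cdot)_{\rho_a}$; see \cite{op}. By Lemma~\ref{l.calculus}(1),
\[
|\cM_a^*P-P|_\rho\le\delta,\qquad|P|_{\rho_a}^2\le\rho_a(P^2)\le\|P\|_\rho^2+\delta\le|P|_\rho^2+\delta .
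\]
It follows that
\[
|\cR_a^*P-P|_{\rho_a}^2\le|P|_\rho^2+|P|_{\rho_a}^2-2(P,\cM_a^*P)_\rho\le\delta .
\]
Thus $|\Phi^*P-P|_\rho\le\delta$. Since $n$ is polynomial in $N$, telescoping gives $|X|_{\rho_a}\le\delta$. Finally, $0\le K_{a,y}\rho K_{a,y}^*\le\rho_a$, so this operator equals $\rho_a^{1/2}V\rho_a^{1/2}$ with $0\le V\le1$. Each trace in \eqref{e.traj} is therefore at most $|X|_{\rho_a}$ in modulus.
\end{proof}

\section{Decoupling the energy via a cavity interpolation}\label{s.energy}

A \emph{test observable of order $K$} is a measurable $P=P(g)$ that vanishes when $g$ is not regular, is $N^{-K}$-central, and satisfies $\rho(P)=0$. We set
\[
\eps(P)=N^{-d/2}\big(\E\|P\|_\rho^2\big)^{\theta/2}+N^{-q}\le CN^{-d/2}.
\]

\begin{proposition}\label{p.energy}
There are $K,C<\infty$ such that, for every $\beta\in(0,\bar\beta]$ and every test observable $P$ of order $K$,
\[
|\E\rho(PH)|\le C\beta^{-1}N(\log N)^2\,\eps(P).
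\]
\end{proposition}

We will apply Lemma~\ref{l.rec} to $\la\cdot\ra_P$. The next two lemmas bound the errors $e_k$ and the high moments $m_k$ defined there.

\begin{lemma}\label{l.cavity}
For every $k$, there are $K,C_k<\infty$ such that $e_k\le C_k\eps(P)$ for all test observables of order $K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l.loop}, it suffices to bound $\E\tr(PX)/\E Z$ for $X=\cT[\mathcal D_i]$. Let $\widetilde P=\frac12(P+\psi_iP\psi_i)$. This operator commutes with $\psi_i$, is $\eta_*$-central with $\eta=N^{-K}$, and satisfies $\|\widetilde P\|_\rho\le\|P\|_\rho+\eta$. By Lemma~\ref{l.calculus}(3), we may replace $P$ by $\widetilde P$.

Write $x=(g_I)_{I\ni i}$ and view $X$ as a function of these couplings. We freeze $\widetilde P=\widetilde P(x)$ and set $f(y)=\tr(\widetilde PX(y))$. This function has Gaussian mean zero by Lemma~\ref{l.loop}. It is even by \eqref{e.gauge}, so its gradient also has mean zero.

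Let $y,z$ be independent copies of $x$. For $\alpha,\phi\in[0,\frac\pi2]$, set
\begin{align*}
x_\alpha&=x\cos\alpha+y\sin\alpha,&\xi&=-x\sin\alpha+y\cos\alpha,\\
x'&=x_\alpha\cos\phi+z\sin\phi,&\zeta&=-x_\alpha\sin\phi+z\cos\phi .
\end{align*}
For fixed angles, $x',\xi,\zeta$ are independent standard Gaussian vectors. Applying the fundamental theorem of calculus to $f$ in $\alpha$, and then to its gradient in $\phi$, we get
\begin{equation}\label{e.pisier}
f(x)=\int_0^{\pi/2}\!\!\int_0^{\pi/2}\E_{y,z}\sum_{I,I'\ni i}\xi_I\zeta_{I'}\,\partial_I\partial_{I'}f(x')\dd\alpha\dd\phi .
\end{equation}

Fix the angles. Let $g'$, $Z'$ and $\rho'$ correspond to the couplings with $x$ replaced by $x'$. Let $\mathcal G$ be the event that $g$ and $g'$ are regular and $\mathsf Q(\rho',\rho)\le N^{4q}$. By Lemma~\ref{l.tail} and \eqref{e.irr},
\[
\mathbb P(\mathcal G^c)\le CN^{1-4q},\qquad\E[\mathbf 1_{\mathcal G}\mathsf Q(\rho',\rho)]\le C .
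\]
We always have $|\partial_I\partial_{I'}f(x')|\le C\varsigma^2Z'$. By \eqref{e.Z}, the event $\mathcal G^c$ contributes at most $CN^{d+(1-4q)/2}\E Z\le CN^{-q}\E Z$ to the expectation of \eqref{e.pisier}.

On $\mathcal G$, inequality \eqref{e.renyi} shows that $\widetilde P$ is $\eta_*$-central for $\rho'$. By \eqref{e.holder},
\[
\partial_I\partial_{I'}f(x')=\beta^2\varsigma^2\iint\tr\big(\widetilde P\,\cT[A_I(u)A_{I'}(v)\mathcal D_i]\big)\dd u\dd v,
\]
with $\cT$ evaluated at $g'$. By Lemma~\ref{l.calculus}(2), the trace divided by $Z'$ is, up to $\eta_*$, a combination with bounded total weight of terms $\rho'(\widetilde PU_0A_IU_1A_{I'}U_2)$ and of terms with $I,I'$ exchanged. The weights and the unitaries $U_l$ do not depend on $I,I'$.

We apply Lemma~\ref{l.simplex} to each such family, with coefficients $\xi_I\zeta_{I'}$ and with $\kappa^2=CN^d$ from \eqref{e.index2}. These coefficients are orthonormal given $g'$. So the sum in \eqref{e.pisier} is bounded on $\mathcal G$ by
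\[
C\varsigma^2Z'\Big(\|\widetilde P\|_{\rho'}\,\Xi+\eta_*\sum_{I,I'}|\xi_I\zeta_{I'}|\Big),
\]
where $\Xi$ depends only on $(g',\xi,\zeta)$ and $\E[\Xi^2\mid g']\le CN^d$. By \eqref{e.renyi} and H\"older's inequality,
\[
\E\big[\mathbf 1_{\mathcal G}\|\widetilde P\|_{\rho'}^2\big]\le C\big(\E\|\widetilde P\|_\rho^2\big)^\theta .
\]
Since $Z'\le2\E Z$ on $\mathcal G$ and $\varsigma^2\le CN^{-d}$, the Cauchy--Schwarz inequality gives the result for large $K$.
\end{proof}

\begin{lemma}\label{l.high}
There is an absolute constant $c>0$ such that, for every $k$ and every test observable of order $K$, we have $m_k\le C_kN^{-ck}+\eta_*$, where $\eta=N^{-K}$.
\end{lemma}

\begin{proof}
Divide the circle into three equal open arcs. Each pair of times avoids one of them, so some arc is avoided by $k'\ge k/3$ of the $k$ pairs. By Lemma~\ref{l.calculus}(3), we may rotate so that these $k'$ pairs lie in $(0,\frac34)$. Writing $h=R-G$ in the other factors, it suffices to bound $\la FX\ra_P$, where $F$ is the product of these $k'$ entries of $h$ and $X$ is a product of at most $k$ entries of $R$.

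For $z\in(0,1)$, move all times by the piecewise affine map fixing $0$ and $1$ and sending $\frac34$ to $z$. Let $f(z)$ be the resulting value of $\la FX\ra_P$. Each propagator has length $az+b(1-z)$ with $a,b\ge0$, and $|w|\le1$ on the strip $0\le\re z\le1$. So $f$ extends holomorphically to the open strip, with $|f|\le2^{k+1}$.

Let $z\in[\frac14,\frac12]$ be such that no time equals $\frac12$. Cutting at $\frac12$, we write $\cT[FX]$ as an average of operators $\pm B_{\mathbf j}Y_{\mathbf j}$. Here $\mathbf j$ lists the indices of those factors of $X$ that have one time on each side, the lower half $Y_{\mathbf j}$ contains $F$, and $\|B_{\mathbf j}\|_2^2\le Z$. The average of $Y_{\mathbf j}^*Y_{\mathbf j}$ is $\pm\cT[F^\dagger FX']$, where $F^\dagger$ is the reflection of $F$ and $X'$ is a product of entries of $R$. Writing $R=G+h$ in $X'$ and using Proposition~\ref{p.fluct}, we get
\[
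|f(z)|^2\le4|\la F^\dagger FX'\ra|\le C_kN^{-4k'/5}.
\]
We conclude by the two-constants theorem at $z=\frac34$, in the strip slit along $[\frac14,\frac12]$. The harmonic measure of the slit does not depend on $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.energy}]
Multiplying $P$ by $\E Z/(2Z)$ gives another test observable and does not increase $\eps(P)$. So it suffices to bound $\E[Z\rho(PH)]/\E Z$.

Write $\eps=\eps(P)$. Choose $k_1$ with $ck_1\ge q$ in Lemma~\ref{l.high}, and then choose $K$ large. We get $m_k\le C\eps$ for $k_1\le k\le k_1+d$, and $e_k\le C\eps$ for $k\le k_1$. Also $m_0=0$, because $\rho(P)=0$. Let $\bar m=\max_{k<k_1}m_k$. Downward induction in \eqref{e.rec} gives $\bar m\le C(\eps+\bar m/N)$. Hence $m_1\le C\eps$.

Let $H_i=\psi_iH\psi_i$ and consider the entire function
\[
f(z)=\frac1{N\,\E Z}\sum_{i=1}^N\E\tr\big(Pe^{-(1-z)\beta H}e^{-z\beta H_i}\big).
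\]
For $\tau\in(0,1)$, we have $f(\tau)=\la R(\tau,0+)\ra_P=\la h(\tau,0+)\ra_P$, so $|f(\tau)|\le C\eps$. For $|z|\le r/2$, the Cauchy--Schwarz inequality and Lemma~\ref{l.tail} give $|f(z)|\le C$.

Since $\eps\ge N^{-q}$, the Taylor polynomial of $f$ of degree $\lceil q\log_2N\rceil$ is bounded by $C\eps$ on $[0,r/4]$. Markov's inequality for polynomials yields $|f'(0)|\le C\eps(\log N)^2$. Finally, $\sum_i(H-H_i)=2qH$, so
\[
f'(0)=\frac{2q\beta}N\,\frac{\E[Z\rho(PH)]}{\E Z}.\qedhere
\]
\end{proof}

\section{Annealing}\label{s.anneal}

We first check that the sampler produces almost central observables.

\begin{lemma}\label{l.sampler}
Let $g$ be regular and $T\ge10$. If $X$ is Hermitian and $\|X\|\le2$, then $P=\cE_\beta^*X$ satisfies $\|[P,\psi_j]\|_\rho\le N^CT^{-c}$ for every $j$.
\end{lemma}

\begin{proof}
We have $\|\cL_\beta^*P\|\le4/T$ and
\[
\cL_\beta^*(P^2)-\{P,\cL_\beta^*P\}=\sum_j\int e^{-(\omega+\frac12)_+}[\widehat J_j(\omega),P]^*[\widehat J_j(\omega),P]\dd\omega .
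\]
Since $\rho$ is stationary, it follows that
\begin{equation}\label{e.dirichlet}
\sum_{j=0}^N\int e^{-(\omega+\frac12)_+}\|[\widehat J_j(\omega),P]\|_\rho^2\dd\omega\le\frac{16}T .
\end{equation}
The term $j=0$ and \eqref{e.skew} give $\|[P,\rho^{1/2}]\|_2\le N^CT^{-1/2}$.

For $j\ge1$, we have $\psi_j=c_0\int\widehat J_j(\omega)\dd\omega$ with an absolute constant $c_0$, and $\|\widehat J_j(\omega)\|\le C$. For $\Lambda\ge1$, let $\psi'$ be the part of this integral over $[-\Lambda,\Lambda]$ and let $\psi''=\psi_j-\psi'$. By \eqref{e.dirichlet}, $\|[\psi',P]\|_\rho\le C(\Lambda e^\Lambda/T)^{1/2}$.

The operator $\psi''$ is obtained by multiplying each $\Pi_{E'}\psi_j\Pi_E$ by a Gaussian tail probability, which is at most $Ce^{r(\beta|E'-E|-\Lambda)/2}$. Hence
\[
\|\psi''\|_\rho^2\le Ce^{-r\Lambda}\sum_\pm\tr(\rho^{1\pm r}\psi_j\rho^{\mp r}\psi_j)\le CN^{4q}e^{-r\Lambda}.
\]
Moreover, $\|[\psi'',P]\|_\rho\le4\|\psi''\|_\rho+C\Lambda\|[P,\rho^{1/2}]\|_2$. We conclude by choosing $\Lambda=\frac12\log T$.
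\end{proof}

From now on, $\beta$ is the target, $\bar\beta=\beta+1$, and $T=N^a$ with $a$ large. We write $\rho_k$, $\Omega_k$, $\cE_k$ and $\cH_k$ for the objects at $\beta_k$, and $\mathbf 1_k$ for the indicator that $g$ is regular at $\beta_k$. The triangle inequality and \eqref{e.irr} give
\begin{equation}\label{e.crude}
\E\|H\|^2\le CN^{q+1},\qquad\E[(1-\mathbf 1_k)\|H\|]\le CN^{1-3q/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.gibbs}]
Let $X$ be the sign of the Hermitian operator $\cE_n\cdots\cE_1(\rho_0)-\rho_n$, and set $P_k=\cE_k^*\cdots\cE_n^*X$. Since $\cE_k$ fixes $\rho_k$,
\[
\|\cE_n\cdots\cE_1(\rho_0)-\rho_n\|_1=\sum_{k=1}^n\tr\big(P_k(\rho_{k-1}-\rho_k)\big).
\]
By Taylor's formula, the $k$-th term equals
\[
\frac\beta n\,\rho_k\big((P_k-\rho_k(P_k))H\big)+O(\|H\|^2/n^2).
\]
By Lemma~\ref{l.sampler}, $\mathbf 1_k(P_k-\rho_k(P_k))$ is a test observable at $\beta_k$ of the order required in Proposition~\ref{p.energy}. That proposition and \eqref{e.crude} bound the expected error by
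\[
C\sum_{k=1}^n\frac\beta{n\beta_k}N^{1-d/2}(\log N)^2+CN^{1-q}\le CN^{-(q-3)/2}(\log N)^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.tfd}]
Let $\Psi$ be the output, and let $F_k=e^{-T^2\cH_k^2}$ be the mean of $e^{\ii t_k\cH_k}$. The contraction $F_k$ fixes $\Omega_k$. Averaging over the times and telescoping, we get
\[
\E\|\Psi-\Omega_n\|_2^2\le2\,\E\|F_n\cdots F_1\Omega_0-\Omega_n\|_2\le2\sum_{k=1}^n\E\|F_k(\Omega_{k-1}-\Omega_k)\|_2 .
\]
We have $\partial_\beta\Omega_\beta=-\frac12\rho^{1/4}(H-\rho(H))\rho^{1/4}$, and $e^{-x^2}\le C(1-e^{-x})/x$ for $x>0$. So the spectral theorem, Taylor's formula and \eqref{e.crude} give
\begin{equation}\label{e.tfd}
\E\|\Psi-\Omega_n\|_2^2\le\frac Cn\sum_{k=1}^ns_k+CN^{1-q},
\end{equation}
where $s_k^2=\E[\mathbf 1_k|Y_k|_{\rho_k}^2]$ and $Y_k=\cE_k^*(H-\rho_k(H))$.

We next truncate the energy. By \eqref{e.dbeta} and Proposition~\ref{p.fluct}, with $F=\iint R^q$,
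\[
\partial_\beta^2\log\E Z=\frac Nq\la F\ra+\frac{\beta^2N^2}{q^2}\big(\la F^2\ra-\la F\ra^2\big)\le CN
\]
at all inverse temperatures in $[0,\bar\beta]$. The same bound holds on $[-\bar\beta,0]$ by symmetry. Let $\bar E_k=-\partial_\beta\log\E Z$ at $\beta_k$, let $L=\sqrt N\log N$, and set
\[
\bar H=(H-\bar E_k)\mathbf 1_{\{|H-\bar E_k|\le L\}} .
\]
Chernoff's bound, together with $Z\ge\frac12\E Z$ for regular $g$, shows that
\[
\E\big[\mathbf 1_k\rho_k\big((H-\bar E_k-\bar H)^2\big)\big]
\]
is smaller than every power of $N$, uniformly in $k$.

By Lemma~\ref{l.sampler}, $P=\mathbf 1_kL^{-1}(\cE_k^*)^2(\bar H-\rho_k(\bar H))$ is a test observable whose order is as large as we wish. The map $\cE_k^*$ is a self-adjoint contraction for $(\cdot,\cdot)_{\rho_k}$. Using this and Lemma~\ref{l.calculus}(1), we obtain
\[
\E\rho_k(PH)=s_k^2/L+O(N^{-q}),\qquad\E\|P\|_{\rho_k}^2\le s_k^2/L^2+N^{-2q/\theta}.
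\]
Since $d\ge3$, Proposition~\ref{p.energy} now yields
\[
s_k^2\le C\beta_k^{-1}(\log N)^3\big((s_k/L)^\theta+N^{-2}\big).
\]
As $\theta\le\frac12$, this implies $s_k\le C\beta_k^{-2/3}N^{-\theta/6}$. Inserting this into \eqref{e.tfd} proves the theorem with $c=\theta/6$.
\end{proof}

\end{document}
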